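\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Strategy-Proof and Ex Ante Stable School Choice Lotteries with Extra Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper asks how far schools must be allowed to exceed their quotas for a lottery mechanism to be strategy-proof, ex ante stable, and consistent with equal treatment of equals (ETE) at every profile of strict preferences. With $n$ students, $m$ schools and at most $K$ priority classes per school, we show that $O(m^{3}K\log n\log (mn))$ extra seats per school suffice, whatever the quotas. A simpler, polynomial-time method uses $O(\sqrt{K\bar{q}\log (mn)}+K\log (mn))$ extra seats, where $\bar{q}$ is the largest quota below $n$. Conversely, some markets with $O(K)$ schools require $\Omega (K)$ extra seats. The same lower bound holds with four schools if ETE is replaced by an approximate nondiscrimination condition, which our mechanisms also satisfy.

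\textbf{JEL classification}: C78, D47, D82

\textbf{Keywords: }School choice lottery, Ex ante stability, Equal treatment of equals, Strategy-proofness \newpage

\section{Introduction}

When schools sort students into a few priority classes, seats have to be rationed by lottery. Kesten and \"{U}nver (2015) argue that priorities should be respected before the lottery is drawn: if a student risks missing a school, no student of lower priority should have a chance of entering it. They call this requirement ex ante stability. Deferred acceptance with random tie-breaking is strategy-proof and satisfies equal treatment of equals (ETE), but they show that it is not ex ante stable.

Several mechanisms are ex ante stable and satisfy ETE. Kesten and \"{U}nver (2015) propose FDA and FDAT, and Han (2024) proposes a common extension of deferred acceptance and the probabilistic serial mechanism. Okumura (2026) obtains a constrained efficient lottery in polynomial time by reassigning a constrained efficient matching among equals.

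However, none of these mechanisms is strategy-proof.\footnote{Kesten and \"{U}nver (2015) show this for FDA. The other three are ordinally efficient when all students are tied at every school, so the impossibility theorem of Bogomolnaia and Moulin (2001) applies.} Giving up efficiency does not remove the difficulty. Martini (2016) shows that, with an outside option, strategy-proofness and ETE force some waste of seats even in the absence of priorities, and Basteck and Ehlers (2026) quantify such waste for unit quotas. Existing remedies weaken incentives or stability. Kesten and \"{U}nver (2015) show that the incentive to manipulate FDA vanishes in a large-market limit. Kannan et al. (2015) obtain approximate truthfulness and approximate stability when quotas are large. Sun and Yokoo (2026) keep strategy-proofness exact and train a neural network to reduce ex ante envy and waste, which they evaluate by simulation.

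In this paper, we keep strategy-proofness, ETE and the absence of ex ante justified envy exact, and relax only the quotas.\footnote{Budish (2011) and Nguyen and Vohra (2018) use small changes in quotas to overcome nonexistence in course allocation and in matching with couples.} A school may admit up to $s$ students beyond its quota, and it must fill its original quota whenever some student risks missing it. We ask how large $s$ must be. Let there be $n$ students with strict preferences, $m$ schools, and at most $K$ priority classes per school, and let $\bar{q}$ be the largest quota below $n$.

First, a polynomial-time method achieves $s=O(\sqrt{K\bar{q}\log (mn)}+K\log (mn))$ (Theorem 1). Second, and this is our main result, repeated correction of that method achieves
\begin{equation*}
s=O\left( m^{3}K\log n\log (mn)\right)
\end{equation*}
for arbitrary quotas (Theorem 2). Thus, for fixed numbers of schools and classes, $O(\log ^{2}n)$ extra seats per school suffice. Both guarantees hold in every finite market and at every preference profile. To our knowledge, no nontrivial guarantee of this kind was previously available.

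Third, the coarseness of priorities is essential (Theorem 3). In some markets with $O(K)$ schools, every mechanism with the three properties needs $\Omega (K)$ extra seats. With four schools, the same bound holds for mechanisms that treat tied applicants to their common first choice approximately equally. Our mechanisms belong to this class, so within it Theorem 2 is optimal for four schools up to a factor of order $\log ^{2}n$.

Our mechanisms offer each student admission chances determined by cutoffs, as in Azevedo and Leshno (2016), and compute her cutoffs from the reports of the other students. This way of obtaining strategy-proofness is well known; see Kovalenkov (2002) and Hashimoto (2018). Sun and Yokoo (2026) use the same form of menu, with independent admission chances. The difficulty here is that different students then face different cutoffs, which threatens both priorities and market clearing. We protect priorities by leaving a gap between consecutive classes and letting supply increase with the cutoff. We then remove the clearing error by a recursion in the spirit of the higher-order jackknife (Quenouille, 1956).

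We do not claim constrained efficiency. Moreover, Theorem 2 concerns growth rates: its constant is large, and our algorithm for the bound displayed above runs in quasi-polynomial time.

\section{Model}

We follow Kesten and \"{U}nver (2015) and Okumura (2026). A \textbf{market} $(I,C,q,\succsim )$ consists of a set $I$ of $n\geq 2$ students, a set $C$ of $m$ schools, positive integer quotas $q=(q_{c})_{c\in C}$ with $\sum_{c}q_{c}\geq n$, and a weak priority order $\succsim _{c}$ over $I$ for each school $c$. The strict part of $\succsim _{c}$ is $\succ _{c}$. Each student $i$ reports a strict order $P_{i}$ over $C$, with associated weak order $R_{i}$. The market is publicly known.

Number the indifference classes of $\succsim _{c}$ from the bottom, and let $k_{ic}\in \{1,\ldots ,K\}$ be the \textbf{priority class} of $i$ at $c$. The \textbf{type} of $i$ is $(P_{i},(k_{ic})_{c\in C})$. An outside option can be represented by a school with quota at least $n$. Let $\bar{q}$ be the largest quota that is smaller than $n$, with $\bar{q}=0$ if there is none.

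A \textbf{matching} is a map $\mu :I\rightarrow C$, and $\mu (c)$ is the set of students assigned to $c$. A \textbf{lottery} $\lambda $ is a probability distribution over matchings, with support $\mathcal{M}(\lambda )$. It induces the matrix $x$ in which $x_{ic}$ is the probability that $i$ is assigned to $c$. We say that $i$ \textbf{desires} $c$ if $x_{id}>0$ for some $d$ with $cP_{i}d$.

For an integer $s\geq 0$, a lottery $\lambda $ is \textbf{ex ante stable with $s$ extra seats} if the following conditions hold for every school $c$.

\begin{description}
\item[(S1)] If $i$ desires $c$ and $i\succ _{c}j$, then $x_{jc}=0$.

\item[(S2)] $|\mu (c)|\leq q_{c}+s$ for all $\mu \in \mathcal{M}(\lambda )$.

\item[(S3)] If some student desires $c$, then $|\mu (c)|\geq q_{c}$ for all $\mu \in \mathcal{M}(\lambda )$.
\end{description}

Condition (S1) is the absence of ex ante justified envy, and (S3) is non-wastefulness with respect to the original quotas.\footnote{When $s=0$ and $\sum_{c}q_{c}=n$, (S3) is automatic and the definition is that of Kesten and \"{U}nver (2015). Okumura (2026) does not impose (S3). Without it, we could send every student to an outside option at which all students are tied.}

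A \textbf{mechanism} selects a lottery for each profile $P$, and $x(P)$ denotes the induced matrix. It is ex ante stable with $s$ extra seats if all of its lotteries are. It is \textbf{strategy-proof} if for all $P$, $i$, $P_{i}^{\prime }$ and $c$,
\begin{equation*}
\sum_{d:\,dR_{i}c}x_{id}(P)\geq \sum_{d:\,dR_{i}c}x_{id}(P_{i}^{\prime },P_{-i}).
\end{equation*}
It satisfies \textbf{ETE} if any two students of the same type always receive the same distribution over schools.

We also use a fairness condition for students of different types. A mechanism is \textbf{nearly nondiscriminatory} if $|x_{ic}(P)-x_{jc}(P)|\leq 1/4$ whenever $i$ and $j$ are tied at $c$ and both rank $c$ first. The no-discrimination axiom of Kesten and \"{U}nver (2015) requires equality in this case.

By the following special case of Budish et al. (2013, Theorem 1), it suffices to construct the matrix $x$.

\begin{lemma}
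(Budish et al., 2013) Let $x$ be a nonnegative matrix whose rows sum to one, and let $\ell _{c}=\sum_{i}x_{ic}$. Then $x$ is induced by a lottery $\lambda $ such that $\lfloor \ell _{c}\rfloor \leq |\mu (c)|\leq \lceil \ell _{c}\rceil $ for all $c$ and all $\mu \in \mathcal{M}(\lambda )$.
\end{lemma}

For rational $x$, such a lottery can be computed in polynomial time by the standard decomposition of a fractional flow into integral flows.

\section{A simple method}

First, we define smooth demands. Let
\begin{equation*}
\sigma (t)=\frac{1}{1+e^{-t}},\qquad \Lambda =\lceil \log _{2}(16mn)\rceil ,\qquad \Delta =2\Lambda +1.
\end{equation*}
Given \textbf{cutoffs} $p\in \mathbb{R}^{m}$, suppose that each school $c$ is available to $i$ independently with probability $\alpha _{ic}(p)=\sigma (k_{ic}\Delta -p_{c})$. Her probabilities of choosing $c$ and of having no available school are
\begin{equation*}
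D_{ic}(p)=\alpha _{ic}(p)\prod_{d:\,dP_{i}c}(1-\alpha _{id}(p)),\qquad D_{i\emptyset }(p)=\prod_{d\in C}(1-\alpha _{id}(p)).
\end{equation*}
Write $D_{i}(p)=(D_{ic}(p))_{c\in C}$, and let every student rank $\emptyset $ last. Sums over $d$ below run over $C\cup \{\emptyset \}$.

Let $\gamma _{icd}(p)=\alpha _{ic}(p)D_{id}(p)$ if $cP_{i}d$, and $\gamma _{icd}(p)=0$ otherwise. This is the rate at which an increase in $p_{c}$ moves student $i$ from $c$ to $d$. That is, the derivative of $D_{i}$ is
\begin{equation}
D_{i}^{\prime }(p)v=\sum_{c\in C}\sum_{d}\gamma _{icd}(p)\,v_{c}\,(e_{d}-e_{c}),  \label{der}
\end{equation}
where $e_{c}$ is a unit vector and $e_{\emptyset }=0$. For real $p$, we have $\gamma _{icd}(p)\geq 0$ and $\sum_{d}\gamma _{icd}(p)\leq 1$, and so $\Vert D_{i}^{\prime }(p)v\Vert _{1}\leq 2\Vert v\Vert _{1}$. The same formulas define these functions for complex cutoffs, which we need in Section 4.

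\begin{lemma}
Let $p\in \mathbb{R}^{m}$ and $v\in \mathbb{C}^{m}$ with $\Vert v\Vert _{1}\leq 1$. Then $D_{id}(p+v)=e^{w}D_{id}(p)$ for some $w$ with $|w|\leq \Vert v\Vert _{1}$, and $w$ is real if $v$ is. Moreover, $\gamma _{icd}(p+v)=e^{w^{\prime }}\gamma _{icd}(p)$ for some $w^{\prime }$ with $|w^{\prime }|\leq 2\Vert v\Vert _{1}$.
\end{lemma}

\textbf{Proof.} If $|\mathrm{Im}\,t|\leq \pi /2$, then $\mathrm{Re}\,e^{-t}\geq 0$. Hence, on this strip, $\sigma (t)$ and $1-\sigma (t)=\sigma (-t)$ are holomorphic, nonzero, and of modulus at most one. Their logarithmic derivatives are $1-\sigma $ and $-\sigma $. Thus, changing $p_{c}$ by $v_{c}$ multiplies each of $\alpha _{ic}$ and $1-\alpha _{ic}$ by the exponential of a number of modulus at most $|v_{c}|$. For each school, $D_{id}$ contains at most one such factor and $\gamma _{icd}$ contains at most two. \textbf{Q.E.D.}\newline

Second, we clear the market against a supply that increases with the cutoffs. Fix positive integers $A$ and $B$, to be chosen as functions of the market alone. For $S\subseteq I$ and \textbf{shifts} $\eta =(\eta _{i})_{i\in S}$ with $\eta _{i}\in \mathbb{R}^{m}$, define the excess demand
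\begin{equation*}
E(p)=\sum_{i\in S}D_{i}(p+\eta _{i})-(q+A\mathbf{1}+Bp).
\end{equation*}
We say that $p$ \textbf{clears} $(S,\eta )$ if $E(p)=0$. The numbers $A$, $B$, $\Delta $ and $k_{ic}$ are the same for all $S$.

\begin{lemma}
A unique $\hat{p}\in \mathbb{R}^{m}$ clears $(S,\eta )$, and $\Vert p-\hat{p}\Vert _{1}\leq \Vert E(p)\Vert _{1}/B$ for all $p\in \mathbb{R}^{m}$. For rational $\eta $, the vector $\hat{p}$ can be computed to accuracy $\delta $ in time polynomial in the input size and $\log (1/\delta )$.
\end{lemma}

\textbf{Proof.} Consider the map $p\mapsto p+E(p)/(n+B)$. By (\ref{der}), its Jacobian is nonnegative and has column sums at most $n/(n+B)$. Hence it is a contraction in $\Vert \cdot \Vert _{1}$ with this modulus. Its unique fixed point $\hat{p}$ satisfies
\begin{equation*}
\Vert p-\hat{p}\Vert _{1}\leq \left( 1-\frac{n}{n+B}\right) ^{-1}\frac{\Vert E(p)\Vert _{1}}{n+B}=\frac{\Vert E(p)\Vert _{1}}{B}.
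\end{equation*}
Every $n+1$ iterations at least halve the distance to $\hat{p}$. An error of $\delta ^{\prime }$ in each iteration changes the result by at most $(n+1)\delta ^{\prime }$. \textbf{Q.E.D.}\newline

Third, we turn cutoffs into a mechanism. Fix a function $\hat{\sigma}:\mathbb{R}\rightarrow \lbrack 0,1]$ such that
\begin{equation*}
\hat{\sigma}(t)=0\text{ if }t\leq -\Lambda ,\qquad \hat{\sigma}(t)=1\text{ if }t\geq \Lambda ,\qquad |\hat{\sigma}-\sigma |\leq \frac{1}{16mn}.
\end{equation*}
Such a function exists because $\sigma (-\Lambda )\leq 1/(16mn)$. We take it to be rational-valued and computable in polynomial time at rational points.

A \textbf{cutoff rule} gives each student $i$ a vector $p^{i}$, computed by one deterministic procedure from the multiset of types of the other students. The associated \textbf{cutoff mechanism} sets
\begin{equation*}
\hat{\alpha}_{ic}=\hat{\sigma}(k_{ic}\Delta -p_{c}^{i}),\qquad x_{ic}=\hat{\alpha}_{ic}\prod_{d:\,dP_{i}c}(1-\hat{\alpha}_{id}),
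\end{equation*}
and selects a lottery as in Lemma 1. The next result gives conditions under which this works.

\begin{proposition}
Let $0<\varepsilon \leq 1/2$ and $A\geq 2\varepsilon \bar{q}+2$. Suppose that at every profile there are shifts $\eta $ and a vector $p$ clearing $(I,\eta )$ such that, for all $i$,
\begin{equation}
\Vert p^{i}-p-\eta _{i}\Vert _{1}\leq \varepsilon \quad \text{and}\quad \max_{c}|p_{c}^{i}-p_{c}|\leq \frac{1}{4}.  \label{close}
\end{equation}
Then the cutoff mechanism is well defined, strategy-proof and nearly nondiscriminatory, satisfies ETE, and is ex ante stable with $3A+2B(K+1)\Delta $ extra seats.
\end{proposition}

\textbf{Proof.} Let $y_{c}=\sum_{i}D_{ic}(p+\eta _{i})=q_{c}+A+Bp_{c}$. Since $\sum_{c}y_{c}\leq n\leq \sum_{c}q_{c}$, some school has $p_{c}<0$. For this school, $k_{ic}\Delta -p_{c}^{i}\geq \Delta -1/4\geq \Lambda $, and so $\hat{\alpha}_{ic}=1$ for all $i$. Thus the rows of $x$ sum to one, and Lemma 1 applies.

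The probabilities $\hat{\alpha}_{ic}$ do not depend on the report of $i$. Her row of $x$ is the distribution of the school that she ranks highest in a random set, which contains each $c$ independently with probability $\hat{\alpha}_{ic}$. Truthful reporting selects her best element of every such set. Hence the mechanism is strategy-proof.

Two students of the same type see the same multiset of other types and therefore receive the same row. This is ETE. If $i$ and $j$ are tied at $c$ and rank it first, then (\ref{close}) and $0\leq \sigma ^{\prime }\leq 1/4$ give
\begin{equation*}
|x_{ic}-x_{jc}|=|\hat{\alpha}_{ic}-\hat{\alpha}_{jc}|\leq \frac{1}{8}+\frac{2}{16mn}\leq \frac{1}{4}.
\end{equation*}

We show (S1). Suppose that $i$ desires $c$, $i\succ _{c}j$ and $x_{jc}>0$. Then $\hat{\alpha}_{ic}<1$ and $\hat{\alpha}_{jc}>0$, so
\begin{equation*}
p_{c}^{i}>k_{ic}\Delta -\Lambda \quad \text{and}\quad p_{c}^{j}<k_{jc}\Delta +\Lambda \leq k_{ic}\Delta -\Lambda -1.
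\end{equation*}
Hence $p_{c}^{i}-p_{c}^{j}>1$, which contradicts (\ref{close}).

Next, let $\ell _{c}=\sum_{i}x_{ic}$. Each $x_{ic}$ is a product of at most $m$ factors in $[0,1]$, so $|x_{ic}-D_{ic}(p^{i})|\leq 1/(16n)$. By Lemma 2 and (\ref{close}),
\begin{equation*}
(1-\varepsilon )y_{c}-1\leq \ell _{c}\leq (1+2\varepsilon )y_{c}+1.
\end{equation*}
By Lemma 1, it suffices to verify (S2) and (S3) with $\ell _{c}$ in place of $|\mu (c)|$.

If $i$ desires $c$, then $p_{c}^{i}>\Delta -\Lambda $, and so $p_{c}>0$. Thus $n\geq y_{c}>q_{c}+A$, and in particular $q_{c}\leq \bar{q}$. Therefore $\ell _{c}\geq q_{c}-\varepsilon \bar{q}+A/2-1\geq q_{c}$, which gives (S3).

Finally, (S2) is immediate if $q_{c}\geq n$ or $\ell _{c}=0$. Otherwise, $q_{c}\leq \bar{q}$ and $\hat{\alpha}_{ic}>0$ for some $i$. Then $p_{c}<K\Delta +\Lambda +1/4\leq (K+1)\Delta $, and
\begin{equation*}
\ell _{c}\leq q_{c}+2\varepsilon \bar{q}+2A+2B(K+1)\Delta +1\leq q_{c}+3A+2B(K+1)\Delta .
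\end{equation*}
\textbf{Q.E.D.}\newline

Let $p^{0}(S)$ be the vector that clears $S$ with zero shifts. The simple method offers student $i$ the cutoffs $p^{0}(I\setminus \{i\})$.

\begin{theorem}
In every market, there is a polynomial-time mechanism that is strategy-proof and nearly nondiscriminatory, satisfies ETE, and is ex ante stable with
\begin{equation*}
O\left( \sqrt{K\bar{q}\log (mn)}+K\log (mn)\right)
\end{equation*}
extra seats.
\end{theorem}

\textbf{Proof.} Let $B=8+\lceil \sqrt{\bar{q}/(K\Delta )}\rceil $, $\varepsilon =2/B$ and $A=2+\lceil 4\bar{q}/B\rceil $. Let $p^{i}$ be an approximation of $p^{0}(I\setminus \{i\})$ with $\ell _{1}$ error at most $1/B$, computed from the sorted list of the other students' types.

At $p=p^{0}(I)$, the excess demand of $I\setminus \{i\}$ is $-D_{i}(p)$, whose $\ell _{1}$ norm is at most one. By Lemma 3, $\Vert p^{i}-p\Vert _{1}\leq 2/B\leq 1/4$. Thus Proposition 1 applies with $\eta =0$. The number of extra seats is $O(\bar{q}/B+BK\Delta )=O(\sqrt{K\bar{q}\Delta }+K\Delta )$. \textbf{Q.E.D.}\newline

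In particular, the extra seats are a vanishing fraction of $\bar{q}$ whenever $K\log (mn)/\bar{q}$ tends to zero, even if the number of schools grows.

\section{Polylogarithmically many extra seats}

The square root in Theorem 1 has the following source. The market is cleared as if every student faced $p^{0}(I)$, whereas $i$ actually faces cutoffs that differ from it by $p^{0}(I\setminus \{i\})-p^{0}(I)$. We now feed these differences back into the clearing equation. For $t=0,1,\ldots $ and $S\subseteq I$, let $p^{t+1}(S)$ be the unique solution $p$ of
\begin{equation}
\sum_{i\in S}D_{i}\left( p+p^{t}(S\setminus \{i\})-p^{t}(S)\right) =q+A\mathbf{1}+Bp.  \label{rec}
\end{equation}
By induction, $p^{t}(S)$ depends only on the multiset of types in $S$. The method with $r$ rounds of correction offers student $i$ the cutoffs $p^{r}(I\setminus \{i\})$.

\begin{theorem}
In every market and for every integer $r\geq 1$, there is a mechanism that is strategy-proof and nearly nondiscriminatory, satisfies ETE, and is ex ante stable with
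\begin{equation*}
O\left( m^{3}K\,r\,n^{1/r}\log (mn)\right)
\end{equation*}
extra seats, where the implied constant is absolute. Its running time is $n^{O(r)}$ times a polynomial in the input size. In particular, $r=\lceil \log _{2}n\rceil $ gives $O(m^{3}K\log n\log (mn))$ extra seats.
\end{theorem}

We prove three lemmas and then return to the theorem. Set
\begin{gather*}
\nu =\lceil n^{1/r}\rceil \geq 2,\qquad L=12m\nu ,\qquad \rho =(r+2)L,\qquad U=4\rho +48m, \\
A=4,\qquad B=1536\,m^{3}\nu (r+3).
\end{gather*}
Since $U+8\leq 48m\nu (r+3)$, these numbers satisfy
\begin{equation}
\frac{m(U+8)}{B}\leq \frac{1}{32m}\quad \text{and}\quad \frac{4\rho m}{B}\leq \frac{1}{4}.  \label{const}
\end{equation}

Fix a profile. Let $p^{\ast }=p^{0}(I)$ and $J=B\,\mathrm{Id}-\sum_{i}D_{i}^{\prime }(p^{\ast })$. As in the proof of Lemma 3, the matrix $\mathrm{Id}-J/(n+B)$ is nonnegative and has column sums at most $n/(n+B)$. Summing its powers shows that $G=J^{-1}$ exists, is nonnegative, has a positive diagonal, and has column sums at most $1/B$. We put $\tau _{c}=G_{cc}\in (0,1/B]$ and use the weighted norm
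\begin{equation*}
\Vert v\Vert =\max_{c}\frac{|v_{c}|}{\tau _{c}}\qquad (v\in \mathbb{C}^{m}).
\end{equation*}
Note that $|v_{c}|\leq \Vert v\Vert /B$ and $\Vert v\Vert _{1}\leq m\Vert v\Vert /B$.

The first lemma is the key estimate. It bounds the response of the cutoffs to a perturbation of all students at once, and the bound does not depend on $n$.

\begin{lemma}
For all $v\in \mathbb{C}^{m}$, $\Vert Gv\Vert \leq \Vert v\Vert _{1}$. Moreover, if complex numbers $\xi _{icd}$ satisfy $|\xi _{icd}|\leq \tau _{c}$, then
\begin{equation*}
\Big\Vert G\sum_{i,c,d}\gamma _{icd}(p^{\ast })\,\xi _{icd}\,(e_{d}-e_{c})\Big\Vert \leq 2m.
\end{equation*}
\end{lemma}

\textbf{Proof.} Let $\gamma _{cd}=\sum_{i}\gamma _{icd}(p^{\ast })$. For a real function $f$ on $C\cup \{\emptyset \}$ with $f(\emptyset )=0$, define
\begin{equation*}
(\mathcal{H}f)(c)=Bf(c)+\sum_{d}\gamma _{cd}\left( f(c)-f(d)\right) \qquad (c\in C).
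\end{equation*}
Then $\mathcal{H}f$ is positive at a positive maximum of $f$ and negative at a negative minimum of $f$. Let $g_{c}(d)=G_{cd}$ and $g_{c}(\emptyset )=0$. The identity $GJ=\mathrm{Id}$ says that $\mathcal{H}g_{c}$ equals one at $c$ and zero at every other school. Hence $g_{c}$ attains its maximum at $c$; that is, $0\leq G_{cd}\leq \tau _{c}$. This proves the first claim.

Now fix schools $c_{0}$ and $c$, and write $g=g_{c_{0}}$. The function $f=g-(g(c)/\tau _{c})g_{c}$ vanishes at $c$, and $\mathcal{H}f\geq 0$ at all other schools. It therefore has no negative minimum, and so $f\geq 0$.\footnote{This is the familiar path-product inequality for inverse M-matrices.} Writing $t^{+}=\max \{t,0\}$, we obtain
\begin{equation*}
\left( g(c)-g(d)\right) ^{+}\leq \frac{g(c)}{\tau _{c}}\left( \tau _{c}-g_{c}(d)\right) \quad \text{for all }d.
\end{equation*}
It follows that
\begin{equation*}
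Bg(c)+\sum_{d}\gamma _{cd}\left( g(c)-g(d)\right) ^{+}\leq \frac{g(c)}{\tau _{c}}(\mathcal{H}g_{c})(c)=\frac{g(c)}{\tau _{c}}.
\end{equation*}
Since $(\mathcal{H}g)(c)\geq 0$, the left-hand side is at least $\sum_{d}\gamma _{cd}(g(d)-g(c))^{+}$. Hence
\begin{equation*}
\tau _{c}\sum_{d}\gamma _{cd}\,|g(d)-g(c)|\leq 2g(c)\leq 2\tau _{c_{0}}.
\end{equation*}
Summing over $c$ shows that coordinate $c_{0}$ of the vector in the second claim has modulus at most $2m\tau _{c_{0}}$. \textbf{Q.E.D.}\newline

Each round of (\ref{rec}) removes one more student. To control these repeated differences, we allow a complex amount $z_{i}$ of each student $i$ to be removed. Consider the equation
\begin{equation}
\sum_{i\in I}(1-z_{i})D_{i}(p^{\ast }+u+\eta _{i})=q+A\mathbf{1}+B(p^{\ast }+u)  \label{cx}
\end{equation}
in $u\in \mathbb{C}^{m}$. Let $W$ be the set of complex pairs $(z,\eta )$ such that $\Vert z\Vert _{1}<\rho $ and $\Vert \eta _{i}\Vert <8$ for all $i$.

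\begin{lemma}
There is a holomorphic map $\Phi :W\rightarrow \mathbb{C}^{m}$ such that $u=\Phi (z,\eta )$ solves (\ref{cx}). It is real at real arguments and satisfies
\begin{equation}
\Vert \Phi (z,\eta )-\Phi (\tilde{z},\tilde{\eta})\Vert \leq 4\Vert z-\tilde{z}\Vert _{1}+6m\max_{i}\Vert \eta _{i}-\tilde{\eta}_{i}\Vert .  \label{lip}
\end{equation}
\end{lemma}

\textbf{Proof.} On the convex set where $\Vert u\Vert \leq U$ and $(z,\eta )\in W$, define
\begin{equation*}
\Psi (u,z,\eta )=u+G\Big[\sum_{i}(1-z_{i})D_{i}(\pi _{i})-q-A\mathbf{1}-B(p^{\ast }+u)\Big],
\end{equation*}
where $\pi _{i}=p^{\ast }+u+\eta _{i}$. By (\ref{const}), $\Vert \pi _{i}-p^{\ast }\Vert _{1}\leq 1/(32m)$. Thus, by Lemma 2, $\Vert D_{i}(\pi _{i})\Vert _{1}\leq 2$ and
\begin{equation*}
\gamma _{icd}(\pi _{i})=(1+\theta _{icd})\gamma _{icd}(p^{\ast })\quad \text{with}\quad |\theta _{icd}|\leq \frac{1}{8m}.
\end{equation*}
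Let $v_{i}$ be any vectors with $\Vert v_{i}\Vert \leq 1$. By (\ref{der}) and the second claim of Lemma 4,
\begin{equation}
\Big\Vert G\sum_{i}D_{i}^{\prime }(p^{\ast })v_{i}\Big\Vert \leq 2m,\qquad \Big\Vert G\sum_{i}\left( D_{i}^{\prime }(\pi _{i})-D_{i}^{\prime }(p^{\ast })\right) v_{i}\Big\Vert \leq \frac{1}{4}.  \label{b1}
\end{equation}
Moreover, $\Vert D_{i}^{\prime }(\pi _{i})v_{i}\Vert _{1}\leq 4\Vert v_{i}\Vert _{1}\leq 4m/B$. By the first claim of Lemma 4 and (\ref{const}),
\begin{equation}
\Big\Vert G\sum_{i}z_{i}D_{i}^{\prime }(\pi _{i})v_{i}\Big\Vert \leq \frac{4\rho m}{B}\leq \frac{1}{4}.  \label{b2}
\end{equation}

Since $v=GJv$, the derivative of $\Psi $ with respect to $u$ in direction $v$ is
\begin{equation*}
G\sum_{i}\left( D_{i}^{\prime }(\pi _{i})-D_{i}^{\prime }(p^{\ast })\right) v-G\sum_{i}z_{i}D_{i}^{\prime }(\pi _{i})v.
\end{equation*}
By (\ref{b1}) and (\ref{b2}), its norm is at most $\Vert v\Vert /2$. The same bounds show that the derivative with respect to $\eta $ in direction $(v_{i})_{i}$ has norm at most $3m\max_{i}\Vert v_{i}\Vert $. The derivative with respect to $z$ in direction $\zeta $ is $-G\sum_{i}\zeta _{i}D_{i}(\pi _{i})$, which has norm at most $2\Vert \zeta \Vert _{1}$.

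As $\Psi (0,0,0)=0$, we obtain $\Vert \Psi (u,z,\eta )\Vert \leq U/2+2\rho +24m=U$. Hence $\Psi (\cdot ,z,\eta )$ is a contraction of the ball $\Vert u\Vert \leq U$ with modulus $1/2$. Let $\Phi (z,\eta )$ be its fixed point. It solves (\ref{cx}), and the three derivative bounds give (\ref{lip}). The iterates starting from $u=0$ are holomorphic in $(z,\eta )$, are real at real arguments, and converge uniformly. Thus $\Phi $ inherits the first two properties. \textbf{Q.E.D.}\newline

Let $\delta _{i}^{t}=p^{t}(I\setminus \{i\})-p^{t}(I)$. We now show that these differences settle down geometrically.

\begin{lemma}
For every student $i$, $\Vert \delta _{i}^{r}\Vert \leq 8$ and $\Vert \delta _{i}^{r}-\delta _{i}^{r-1}\Vert \leq 4/n$.
\end{lemma}

\textbf{Proof.} For $t=0,\ldots ,r+1$, let $\Omega _{t}=\{z\in \mathbb{C}^{n}:\Vert z\Vert _{1}<\rho -tL\}$. Let $\chi _{i}\in \mathbb{C}^{n}$ be the unit vector of student $i$. Starting from $\eta ^{-1}=0$, we define, for $t=0,\ldots ,r$,
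\begin{align*}
u^{t}(z)& =\Phi (z,\eta ^{t-1}(z)) & & \text{on }\Omega _{t}, \\
\eta _{i}^{t}(z)& =u^{t}(z+\chi _{i})-u^{t}(z) & & \text{on }\Omega _{t+1}.
\end{align*}
We show by induction that these maps are well defined and holomorphic, and that
\begin{equation}
\Vert \eta _{i}^{t}(z)-\eta _{i}^{t-1}(z)\Vert \leq 4\nu ^{-t}\quad \text{for all }z\in \Omega _{t+1}\text{ and all }i.  \label{geo}
\end{equation}
For $t=0$, this follows from (\ref{lip}). Suppose that it holds up to some $t<r$. Since $\nu \geq 2$, summing (\ref{geo}) gives $\Vert \eta _{i}^{t}\Vert <8$ on $\Omega _{t+1}$. Hence $u^{t+1}$ is well defined and holomorphic there. By (\ref{lip}), $f=u^{t+1}-u^{t}$ satisfies $\Vert f\Vert \leq 24m\nu ^{-t}$ on $\Omega _{t+1}$.

Fix $z\in \Omega _{t+2}$. On the disk $|\zeta |<L$, the map $\zeta \mapsto f(z+\zeta \chi _{i})-f(z)$ is holomorphic, vanishes at zero, and has norm at most $48m\nu ^{-t}$. We apply the Schwarz lemma to each coordinate at $\zeta =1$ and obtain
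\begin{equation*}
\Vert \eta _{i}^{t+1}(z)-\eta _{i}^{t}(z)\Vert =\Vert f(z+\chi _{i})-f(z)\Vert \leq \frac{48m\nu ^{-t}}{L}=4\nu ^{-t-1}.
\end{equation*}
This proves (\ref{geo}).

Next, we show that $p^{t}(S)=p^{\ast }+u^{t}(z)$ whenever $t\leq r$ and the indicator vector $z$ of $I\setminus S$ lies in $\Omega _{t}$. At such a point, $u^{t}(z)$ is real, and the students outside $S$ drop out of (\ref{cx}). The shift of each $i\in S$ is zero if $t=0$. If $t\geq 1$, then $z+\chi _{i}\in \Omega _{t-1}$ is the indicator vector of $I\setminus (S\setminus \{i\})$, so by induction her shift is $p^{t-1}(S\setminus \{i\})-p^{t-1}(S)$. Thus $p^{\ast }+u^{t}(z)$ solves the equation defining $p^{t}(S)$, and the claim follows from the uniqueness in Lemma 3.

In particular, $\delta _{i}^{t}=\eta _{i}^{t}(0)$ for all $t\leq r$. The lemma now follows from (\ref{geo}) and $\nu ^{r}\geq n$. \textbf{Q.E.D.}\newline

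\textbf{Proof of Theorem 2.} Let $p^{i}$ be an approximation of $p^{r}(I\setminus \{i\})$ with $\ell _{1}$ error at most $1/(8n)$, computed from the sorted list of the other students' types. By (\ref{rec}), the vector $p=p^{r}(I)$ clears $I$ with the shifts $\eta _{i}=\delta _{i}^{r-1}$. By Lemma 6,
\begin{equation*}
\Vert p^{i}-p-\eta _{i}\Vert _{1}\leq \frac{4m}{Bn}+\frac{1}{8n}\leq \frac{1}{n},\qquad \max_{c}|p_{c}^{i}-p_{c}|\leq \frac{8}{B}+\frac{1}{8n}\leq \frac{1}{4}.
\end{equation*}
Since $\bar{q}<n$ and $A=4$, Proposition 1 applies with $\varepsilon =1/n$. The number of extra seats is $12+2B(K+1)\Delta $, which has the stated order.

To compute $p^{r}(I\setminus \{i\})$, we need $p^{t}(S)$ only for the sets $S\subseteq I\setminus \{i\}$ that omit at most $r-t$ further students. There are $n^{O(r)}$ such pairs $(t,S)$. If the vectors of round $t$ have $\ell _{1}$ error at most $\delta $, then the shifts have error at most $2\delta $, and the excess demand changes by at most $4n\delta $. By Lemma 3, the solution of (\ref{rec}) changes by at most $4n\delta $. It therefore suffices to solve each equation to $O(r\log n)$ binary places, which gives the running time. \textbf{Q.E.D.}\newline

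If quotas cannot be exceeded, the same method can leave seats empty instead. Let $s$ be the bound in Theorem 2. Suppose that there is an outside option and that every quota below $n$ exceeds $s$. We lower these quotas by $s$ and apply the theorem. The resulting mechanism respects the original quotas, and every desired school has at most $s$ empty seats.

\section{The need for extra seats}

In this section, we show that the dependence on the number of priority classes cannot be removed. The result covers all mechanisms, whether or not they use cutoffs.

\begin{theorem}
Let $s\geq 0$ be an integer.

(i) There is a market with $8s+11$ schools, $K=8s+9$, $\bar{q}=8s+8$ and $n=O((s+1)^{2})$ in which no strategy-proof mechanism satisfying ETE is ex ante stable with $s$ extra seats.

(ii) For every $n\geq 56(s+1)$, there is a market with $n$ students, four schools and $K=8s+9$ in which no strategy-proof and nearly nondiscriminatory mechanism is ex ante stable with $s$ extra seats.
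\end{theorem}

\textbf{Proof.} Let $h=s+1$ and $T=8h$. Both markets have $T$ \textit{testers} $i_{1},\ldots ,i_{T}$, $T$ \textit{rivals}, and some \textit{fillers}. They contain schools $b$, $c$ and $o$ with
\begin{equation*}
q_{b}=6h+1,\qquad q_{c}=T,\qquad q_{o}=n.
\end{equation*}
Each tester $i_{t}$ is also associated with a school $a_{t}$.

\begin{itemize}
\item In market (i), the schools $a_{1},\ldots ,a_{T}$ are distinct, and each has quota $h$. Tester $i_{t}$ has $2h-1$ fillers, who have the same priorities as $i_{t}$.

\item In market (ii), $a_{1}=\cdots =a_{T}$ is a single school with quota $3T$. There are $5T$ fillers, who have the same priorities as $i_{1}$. We reach any $n\geq 7T$ by adding students with these priorities who always rank $o$ first.
\end{itemize}

At $b$, tester $i_{t}$ is in class $t$ and the rivals are in class $T+1$. At $c$, the testers are tied and have higher priority than the rivals. At all other schools, all students are tied. We use the following preferences, where the unlisted schools come after $o$ in a fixed order.

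\begin{center}
\begin{tabular}{llll}
$i_{t}$ (initial) & $i_{t}$ (final) & rival & filler of $i_{t}$ \\ \hline
$a_{t}$ & $b$ & $c$ & $a_{t}$ \\
$b$ & $c$ & $b$ & $o$ \\
$c$ & $o$ & $o$ &  \\
$o$ &  &  &
\end{tabular}
\end{center}

Let $P^{t}$ be the profile at which $i_{1},\ldots ,i_{t}$ have their final preferences and the other testers have their initial ones. Suppose that a mechanism with the stated properties exists. No student ever desires $o$, because (S3) would then place all $n$ students at $o$ with certainty. Hence nobody is assigned to a school that she ranks below $o$. In particular, at each $P^{t}$, only testers and rivals are assigned to $b$ or $c$.

First, we show that
\begin{equation}
\frac{1}{4}\leq x_{i_{t}a_{t}}(P^{u})<1\quad \text{whenever }0\leq u<t\leq T.  \label{coin}
\end{equation}
In market (i), let $i_{t}$ report the preference of her fillers instead. Her first choice is unchanged, so by strategy-proofness her probability of $a_{t}$ is unchanged. Now $2h$ students of the same type rank $a_{t}$ first, and nobody else is assigned to it. By (S2), at most $2h-1$ of them are admitted, so some of them desire $a_{t}$. By (S3), at least $h$ are admitted. By ETE, the probability of each lies in $[1/2,1)$.

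In market (ii), between $5T$ and $6T$ students rank $a_{t}$ first, and nobody else is assigned to it. By the same argument, its enrollment lies between $3T$ and $3T+s$. Their average probability of admission therefore lies in $[1/2,5/8]$. Since the mechanism is nearly nondiscriminatory, the probability of each lies in $[1/4,7/8]$. This proves (\ref{coin}).

Second, we show that nobody desires $b$ at $P^{0}$. Suppose that someone does. Then $b$ enrolls at least $6h+1$ students. By (\ref{coin}), the expected number of testers at $b$ and $c$ together is at most $3T/4=6h$. Hence some rival is assigned to $b$ with positive probability. She desires $c$, so $c$ enrolls at least $T$ students. The expected enrollment of $b$ and $c$ is then at least $6h+1+T$. This is impossible, as testers contribute at most $6h$ and rivals at most $T$.

Third, we show by induction that, at $P^{t}$, no student whose class at $b$ exceeds $t$ desires $b$. The case $t=0$ has just been proved. Suppose that the claim holds at $P^{t-1}$. Then $i_{t}$ is assigned to $a_{t}$ or $b$ with certainty, and her probability $\beta $ of $a_{t}$ is less than one by (\ref{coin}).

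Consider a report by $i_{t}$ that ranks $b$ first and $a_{t}$ second. It yields $a_{t}$ or $b$ with certainty, since otherwise a student with this preference would gain by reporting the initial one. It yields $a_{t}$ with probability at most $\beta $, since otherwise a student with the initial preference would gain by using it. Thus it yields $b$ with probability at least $1-\beta $. The final preference also ranks $b$ first, so strategy-proofness gives
\begin{equation*}
x_{i_{t}b}(P^{t})\geq 1-\beta >0.
\end{equation*}
By (S1), no student in a class above $t$ desires $b$ at $P^{t}$. This completes the induction.

Finally, consider $P^{T}$. No rival desires $b$, so all rivals are assigned to $b$ or $c$. No tester desires $c$. Indeed, if one did, then (S1) would exclude all rivals from $c$, and (S3) would place all $T$ testers at $c$ with certainty, a contradiction. Hence all testers are also assigned to $b$ or $c$. By (S2),
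\begin{equation*}
2T\leq q_{b}+q_{c}+2s=(6h+1)+T+(2h-2)=2T-1,
\end{equation*}
which is a contradiction. \textbf{Q.E.D.}\newline

In the markets of part (i), the number of extra seats must be at least $\bar{q}/8$, so no fixed number of extra seats works in all markets. Theorem 1 uses $O(K\log K)$ extra seats in these markets and is therefore optimal there up to a logarithmic factor. Part (ii) and Theorem 2 give a similar conclusion for a fixed number of schools. With four schools, at most $K\geq 9$ classes and $n\geq 7K$ students, the worst-case number of extra seats needed by strategy-proof and nearly nondiscriminatory mechanisms lies between $\lfloor (K-1)/8\rfloor $ and $O(K\log ^{2}n)$.

We do not know whether the factor $m^{3}$ or the logarithms in Theorem 2 can be removed, or whether its polylogarithmic bound can be attained in polynomial time. It also remains open whether ETE alone forces $\Omega (K)$ extra seats when the number of schools is fixed.

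\section*{References}

\begin{description}
\item Azevedo, E.M., Leshno, J.D. 2016. A Supply and Demand Framework for Two-Sided Matching Markets. Journal of Political Economy 124, 1235--1268.

\item Basteck, C., Ehlers, L. 2026. Strategy-Proof and Minimally Wasteful Random Assignment. Unpublished manuscript available at arXiv:2608.27261.

\item Bogomolnaia, A., Moulin, H. 2001. A New Solution to the Random Assignment Problem. Journal of Economic Theory 100, 295--328.

\item Budish, E. 2011. The Combinatorial Assignment Problem: Approximate Competitive Equilibrium from Equal Incomes. Journal of Political Economy 119, 1061--1103.

\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing Random Allocation Mechanisms: Theory and Applications. American Economic Review 103, 585--623.

\item Han, X. 2024. A Theory of Fair Random Allocation under Priorities. Theoretical Economics 19, 1185--1221.

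\item Hashimoto, T. 2018. The Generalized Random Priority Mechanism with Budgets. Journal of Economic Theory 177, 708--733.

\item Kannan, S., Morgenstern, J., Roth, A., Wu, Z.S. 2015. Approximately Stable, School Optimal, and Student-Truthful Many-to-One Matchings (via Differential Privacy). Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms, 1890--1903.

\item Kesten, O., \"{U}nver, M.U. 2015. A Theory of School-Choice Lotteries. Theoretical Economics 10, 543--595.

\item Kovalenkov, A. 2002. Simple Strategy-Proof Approximately Walrasian Mechanisms. Journal of Economic Theory 103, 475--487.

\item Martini, G. 2016. Strategy-Proof and Fair Assignment Is Wasteful. Games and Economic Behavior 98, 172--179.

\item Nguyen, T., Vohra, R. 2018. Near-Feasible Stable Matchings with Couples. American Economic Review 108, 3154--3169.

\item Okumura, Y. 2026. A Simple Method for School Choice Lotteries. Unpublished manuscript available at arXiv:2605.06721.

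\item Quenouille, M.H. 1956. Notes on Bias in Estimation. Biometrika 43, 353--360.

\item Sun, Z., Yokoo, M. 2026. MenuNet: A Strategy-Proof Mechanism for Matching Markets. Unpublished manuscript available at arXiv:2605.03216.
\end{description}

\end{document}
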